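# Calibrating Noise to Surface Area: Private Estimation of a Gaussian Mean in Every Norm

Claude

*Autonomous unpublished manuscript*

Dwork, McSherry, Nissim and Smith showed that privacy can be protected by noise proportional to sensitivity, and they extended this principle to arbitrary measures of error. We determine the optimal cost of privacy, in every norm, for a basic statistical problem.

A trusted server holds samples from $\mathcal N(\mu,I)$, where $\mu\in\mathbb R^d$ is arbitrary. With probability $0.9$, it must estimate $\mu$ with an error lying in a given symmetric convex body $K$. For $\varepsilon\le1$ and $0<\delta\le\min\{1/2,\varepsilon^2/d\}$, we prove that the number of samples needed under $(\varepsilon,\delta)$-differential privacy is, up to universal constant factors,

$$\ell(K)^2+\frac{h(K)+\ln(1/\delta)}{\varepsilon}.$$

The first term is the cost without privacy. The quantity $h(K)$ is the *Cheeger constant*, the least ratio of surface area to volume among subsets of $K$. In particular, $\delta$ contributes only an additive term. The factor $\sqrt{\ln(1/\delta)}$ paid by Gaussian noise is unnecessary for this problem in every norm.

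The same idea applies without distributional assumptions. Suppose a function into $\mathbb R^d$ moves by at most a known Euclidean distance $\Delta$ when any half of the $n$ rows of the actual database is deleted. We release it with error $O\big(\Delta+\Delta\min\{d,\sqrt{dn}\}/(\varepsilon n)\big)$, provided $\varepsilon n\ge C\ln(1/\delta)$. In the range of $\delta$ above, this is optimal in the worst case over functions. Our mechanisms are not claimed to be computationally efficient.

## 1 Introduction

The study of noise calibration begins with Dwork et al. (2016). A trusted curator holds a database and wishes to publish a statistic while revealing little about any one row. Their Section 3.3 allows error to be measured in any metric, and proposes noise whose density decays exponentially in that metric. This gives a private mechanism whenever the density can be normalized. It leaves open which property of the metric determines the cost of the *best* mechanism.

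We answer that question for all norms when the statistic is the mean of a Gaussian population. Privacy must hold for all databases. The Gaussian assumption is used only for accuracy.

The answer has a simple interpretation. An estimator that limits each row's influence lets that row move the estimate by about $1/n$ in any one direction. Suppose the published answer is spread over a translate of a set $A$. Moving the boundary of $A$ by $1/n$ changes its volume by a fraction of about $\mathrm{Per}(A)/(n\,\mathrm{Vol}(A))$, where $\mathrm{Per}$ denotes surface area. Privacy asks that this fraction be at most $\varepsilon$, and accuracy asks that $A\subseteq K$. The best choice of $A$ suggests $n\approx h(K)/\varepsilon$.

Two obstacles stand between this picture and a proof. First, $h(K)$ can be far smaller than $d$. We must then work with fewer rows than dimensions, where even dilating a set by a factor of two costs too much volume. Second, $K$ may have very different widths in different directions, and treating each scale separately loses logarithmic factors.

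### 1.1 Contributions

**A Formula for Every Norm (Sections 3 and 4).** Let $\|\cdot\|$ be the norm with unit ball $K$, and let $\ell(K)=\mathbb E\|g\|$ for a standard Gaussian vector $g$. Theorem 3.1 shows that

$$n=O\!\left(\ell(K)^2+\frac{h(K)+\ln(1/\delta)}{\varepsilon}\right)$$

samples suffice for success probability $0.9$, for all $\varepsilon\le1$ and $0<\delta\le1/2$. Theorem 4.1 gives a matching lower bound when also $\delta\le\varepsilon^2/d$. The constants do not depend on $K$, $d$, $\varepsilon$ or $\delta$. Example 1 gives the following cases, up to universal constants, for every target error $\alpha>0$.

| Error measure | $\ell^2$ | $h$ |
|---|---|---|
| $L_p$ norm, $1\le p\le\infty$ | $\min\{p,\ln 2d\}\,d^{2/p}/\alpha^2$ | $d^{1/2+1/p}/\alpha$ |
| Euclidean norm, known covariance $\Sigma$ | $\operatorname{tr}\Sigma/\alpha^2$ | $\operatorname{tr}\Sigma^{1/2}/\alpha$ |
| Operator norm on $m\times m$ matrices | $m/\alpha^2$ | $m^{3/2}/\alpha$ |

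For instance, $O(\sqrt d/\varepsilon)$ samples suffice to estimate all $d$ coordinates to constant accuracy, even with $\delta=e^{-\sqrt d}$. At that value of $\delta$, a bound proportional to $\sqrt{d\ln(1/\delta)}/\varepsilon$ is of order $d^{3/4}/\varepsilon$.

**Functions That Are Stable on Subsamples (Section 3.5).** Lemma 3.5 of Dwork et al. (2016) derives low sensitivity from the ability to approximate a function on a subsample. We study a related condition that concerns only the actual database: every half of it gives a value within Euclidean distance $\Delta$ of the value on the whole. Theorem 3.7 and Proposition 4.2 determine the optimal error under this promise, in the parameter range stated in the abstract. For $d\ge n$ it is $\Theta(\Delta\sqrt{d/n}/\varepsilon)$. The root mean square noise per coordinate is thus $\Delta/(\varepsilon\sqrt n)$, although a single row may change the function by $\Delta$.

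### 1.2 Related Work

**The Geometry of Noise.** Hardt and Talwar (2010) related the error of purely private linear queries to volume. Nikolov, Talwar and Zhang (2013) gave mechanisms for approximate privacy whose Euclidean error is within polylogarithmic factors of optimal. Nikolov and Tang (2024) studied the optimality of Gaussian noise among unbiased mechanisms.

These results concern worst-case data, where the factor $\sqrt{\ln(1/\delta)}$ is unavoidable. Steinke and Ullman (2016) proved that releasing $d$ marginals with average error $\alpha$ needs $\Omega(\sqrt{d\ln(1/\delta)}/(\alpha\varepsilon))$ rows, over a wide range of $\delta$. Ghazi, Kumar and Manurangsi (2021) and Dagan and Kur (2022) gave matching mechanisms for maximum error.

**Gaussian Means.** Karwa and Vadhan (2018) treated one dimension. For identity covariance and Euclidean error $\alpha\le1$, the rate $d/\alpha^2+d/(\alpha\varepsilon)+\ln(1/\delta)/\varepsilon$ is known, at least up to logarithmic factors (Kamath et al., 2019; Aden-Ali et al., 2021; Brown et al., 2021). In that regime $n\gtrsim d/\varepsilon$.

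The closest work allowing $n\ll d$ is that of Dagan et al. (2024), following Aumüller et al. (2024). For Euclidean error and known covariance $\Sigma$, they identify $\operatorname{tr}\Sigma^{1/2}/(\alpha\varepsilon)$ as the cost of privacy up to logarithmic factors. Their upper bound also covers subgaussian data. For Gaussian data we remove all of these factors, and we replace ellipsoids by arbitrary symmetric convex bodies. We know of no earlier characterization for general norms. Gaucher et al. (2026) show that knowledge of the covariance matters for dimension-free estimation.

**Robustness and Black Boxes.** Liu, Kong and Oh (2022), Hopkins et al. (2023) and Asi, Ullman and Zakynthinou (2023) convert robust estimators into private ones. For a general $d$-dimensional parameter, these conversions need $n\gtrsim d/\varepsilon$. Sample-and-aggregate (Nissim et al., 2007) and the stable-subset method of Kohli and Laskowski (2023) apply to arbitrary functions. The latter adds noise of at least the stability radius to each coordinate. The main new range of Theorem 3.7 is $d>n$.

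### 1.3 Discussion

The noise in our main mechanism is approximately flat on a convex subset of $K$ and decays exponentially in the *Euclidean* distance from that subset. The error norm determines the flat part, and the distribution of the data determines the decay.

The characterization assumes a known covariance and a fixed success probability. We make no attempt to optimize constants. Finding polynomial-time mechanisms with the same guarantee remains open.

## 2 Definitions

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. The letters $C,c$ denote positive universal constants that may change from line to line. Numbered constants are fixed.

A database $\mathbf x=(x_1,\dots,x_n)$ is a list of rows. Two databases are *neighbors* if they differ in one row. A real function has *sensitivity* $S$ if it changes by at most $S$ between neighbors.

**Definition 2.1** (Dwork et al., 2006, 2016). *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if*

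$$\Pr[\mathcal M(\mathbf x)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathbf x')\in E]+\delta$$

*for all neighbors $\mathbf x,\mathbf x'$ and events $E$. It is $\varepsilon$-differentially private if this holds without the term $\delta$.*

Let $K\subset\mathbb R^d$ be the unit ball of a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We write $|\cdot|$, $B$ and $\operatorname{dist}$ for the Euclidean norm, unit ball and distance. The letters $g,g_i$ denote standard Gaussian vectors, and $\gamma,\gamma_i$ denote standard Gaussian scalars.

**Definition 2.2.** *A mechanism $\mathcal M:(\mathbb R^d)^n\to\mathbb R^d$ is $K$-accurate if, for every $\mu\in\mathbb R^d$, we have $\Pr[\mathcal M(\mathbf x)\in\mu+K]\ge0.9$ when the rows are independent with law $\mathcal N(\mu,I)$.*

Error $\alpha$ corresponds to the body $\alpha K$. A known invertible covariance $\Sigma$ corresponds to the body $\Sigma^{-1/2}K$.

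**Definition 2.3.** *The Gaussian mean norm and the Cheeger constant of $K$ are*

$$\ell(K)=\mathbb E\|g\|,\qquad h(K)=\inf_{E\subseteq K}\frac{\mathrm{Per}(E)}{\mathrm{Vol}(E)},$$

*where $E$ ranges over measurable sets of positive volume and $\mathrm{Per}$ is perimeter in $\mathbb R^d$.*

Both quantities are divided by $\alpha$ when $K$ is replaced by $\alpha K$. We abbreviate them to $\ell$ and $h$. Alter and Caselles (2009) proved that the infimum is attained by a convex body. We denote this body by $A$ and its support function by $\sigma(\theta)=\max_{z\in A}\langle\theta,z\rangle$. Thus

$$\operatorname{dist}(y,A)=\max_{|\theta|\le1}\big(\langle\theta,y\rangle-\sigma(\theta)\big).\tag{1}$$

Let $r$ be the largest radius with $rB\subseteq K$. The norm $\|\cdot\|$ is $(1/r)$-Lipschitz. A supporting hyperplane at a contact point gives a unit vector $\theta_0$ with

$$|\langle\theta_0,z\rangle|\le r\|z\|\quad\text{for all }z.\tag{2}$$

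### 2.1 Fundamental Properties

**Lemma 2.4** (Estimating $h$).

1. *If $f\ge0$ is Lipschitz and vanishes outside $K$, then $\int|\nabla f|\ge h\int f$.*
2. *For every nonzero matrix $T$, we have $h\ge\operatorname{tr}T/\max_{z\in K}|Tz|$.*
3. *We have $h\ge1/r$ and $\ell\ge1/(2r)$.*
4. *If $\kappa$ is a smooth probability density with $\int_K\kappa\ge0.9$, then $\int|\nabla\kappa|\ge h/3$.*

*Proof.* The coarea formula gives $\int|\nabla f|=\int_0^\infty\mathrm{Per}\{f>u\}\,du$, which implies part 1. Part 2 is the divergence theorem on $A$ for the field $z\mapsto Tz$. For part 3, use (2) in part 2 with $T=\theta_0\theta_0^\top$, and then take expectations in (2) with $z=g$.

For part 4, apply part 1 to the body $2K$ and the function $f(z)=\kappa(z)\min\{1,(2-\|z\|)_+\}$. This gives

$$0.9\cdot\frac h2\le\int|\nabla\kappa|+\frac{0.1}{r}\le\int|\nabla\kappa|+0.1h.\qquad\square$$

**Lemma 2.5** (Slow growth). *For $s\ge0$ and $a\ge2h$,*

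$$\mathrm{Vol}(A+sB)\le e^{hs}\,\mathrm{Vol}(A),\qquad\int_{\operatorname{dist}(y,A)>s}e^{-a\operatorname{dist}(y,A)}\,dy\le2e^{-as/2}\,\mathrm{Vol}(A).$$

*Proof.* By the Brunn–Minkowski inequality, $\ln\mathrm{Vol}(A+sB)$ is concave in $s$. Its right derivative at zero is $h$, which proves the first bound. The integral is at most

$$\int_s^\infty ae^{-au}\,\mathrm{Vol}(A+uB)\,du\le\frac a{a-h}e^{-(a-h)s}\,\mathrm{Vol}(A).\qquad\square$$

The next lemma allows us to work with $n\ll d$. A Gaussian perturbation of variance $\tau$ has length about $\sqrt{\tau d}$. Yet from many starting points it ends within a distance of $A$ that does not involve $d$.

**Lemma 2.6.** *For every $\tau>0$ there is a set $A_\tau\subseteq A$ with $\mathrm{Vol}(A_\tau)\ge\frac14e^{-\tau h^2}\mathrm{Vol}(A)$ such that*

$$\mathbb E\operatorname{dist}(z+\sqrt\tau g,A)\le2\tau h+2\sqrt\tau\quad\text{for all }z\in A_\tau.$$

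*Proof.* Let $S(\tau)=\Pr[Z+\sqrt\tau g\in A]$, where $Z$ is uniform on $A$ and independent of $g$. On each line parallel to a vector $v$, the points of $A$ that leave $A$ under translation by $v$ have length at most $|v|$. By Cauchy's projection formula, their total volume is at most $\frac12\int_{\partial A}|\langle v,\nu\rangle|$, where $\nu$ is the unit normal. Averaging over $v=\sqrt\tau g$ gives $S(\tau)\ge1-h\sqrt\tau/2$.

By Plancherel's theorem, $S(\tau)$ is the average of $e^{-\tau|\omega|^2/2}$ under the probability density proportional to $|\widehat{1_A}(\omega)|^2$. Put $k=\lceil\tau h^2\rceil$. Jensen's inequality gives

$$S(\tau)\ge S(\tau/k)^k\ge2^{-k}\ge p,\qquad\text{where }p=2^{-\tau h^2-1}.$$

Let $A_\tau$ consist of the $z\in A$ with $\Pr[z+\sqrt\tau g\in A]\ge p/2$. It occupies at least a fraction $p/2$ of $A$.

For $z\in A_\tau$, the function $F(g)=\operatorname{dist}(z+\sqrt\tau g,A)$ is $\sqrt\tau$-Lipschitz. Gaussian concentration, stated as (T2) below, gives $p/2\le\Pr[F=0]\le\exp(-(\mathbb EF)^2/2\tau)$. Hence $\mathbb EF\le\sqrt{2\tau(\tau h^2+2)\ln2}\le2\tau h+2\sqrt\tau$. $\square$

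*Example 1 (The table).* Suppose $K$ contains a box with half-widths $a_1,\dots,a_d$. Let $f=\prod_i\cos^2(\pi z_i/2a_i)$ on the box and $f=0$ elsewhere. Then $\int|\nabla f|^2/f=\pi^2\sum_ia_i^{-2}\int f$. Cauchy–Schwarz and Lemma 2.4(1) give $h\le\pi(\sum_ia_i^{-2})^{1/2}$.

- *$L_p$ balls.* Taking $a_i=d^{-1/p}$ gives $h\le\pi d^{1/2+1/p}$. The Euclidean isoperimetric inequality gives $h\ge d(\mathrm{Vol}\,B/\mathrm{Vol}\,K)^{1/d}\ge cd^{1/2+1/p}$.
- *Ellipsoids.* Let $K=\{z:|\Sigma^{1/2}z|\le1\}$, where $\Sigma^{1/2}$ has eigenvalues $\lambda_i$. In an eigenbasis take $a_i^{-2}=\lambda_i\sum_j\lambda_j$. Together with Lemma 2.4(2) for $T=\Sigma^{1/2}$, this gives $\operatorname{tr}\Sigma^{1/2}\le h\le\pi\operatorname{tr}\Sigma^{1/2}$.
- *Operator norm.* Lemma 2.4(2) with $T=I$ gives $h\ge m^2/\sqrt m$. Lemma 2.4(4), applied to the density of $g/(10\ell)$, gives $h\le30\ell\sqrt d\le Cm^{3/2}$.

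The values of $\ell$ in the table are standard. $\diamondsuit$

### 2.2 Standard Tools

We use adaptive composition and group privacy, together with the following results. Artstein-Avidan et al. (2015) is a reference for (T2), (T6) and (T7).

**(T1) Exponential mechanism** (McSherry and Talwar, 2007). Given $N$ scores of sensitivity $S$, an $\varepsilon$-differentially private mechanism selects one within $(2S/\varepsilon)\ln(N/\beta)$ of the minimum, with probability at least $1-\beta$.

**(T2) Gaussian concentration.** If $F$ is $L$-Lipschitz, then $\operatorname{Var}F(g)\le L^2$ and $\Pr[F(g)\le\mathbb EF(g)-u]\le e^{-u^2/2L^2}$ for $u\ge0$.

**(T3) Contraction with an offset** (Meir and Zhang, 2003). If $\psi$ is 1-Lipschitz and the $\xi_i$ are independent uniform signs, then for bounded real functions $u_i,b$ on an index set,

$$\mathbb E\sup_\iota\Big[\sum_i\xi_i\psi(u_i(\iota))+b(\iota)\Big]\le\mathbb E\sup_\iota\Big[\sum_i\xi_iu_i(\iota)+b(\iota)\Big].$$

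**(T4) Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). For $s,\eta>0$ there is a finite set $\mathcal C\subseteq sB$ with $sB\subseteq\mathcal C+\eta K$ and $\ln|\mathcal C|\le C(s\ell/\eta)^2$.

**(T5) Pisier's inequality** (Pisier, 1986). Let $F_\theta$ be finitely many smooth Lipschitz functions of a standard Gaussian vector $G$, each with mean zero. If $G'$ is an independent copy of $G$, then $\mathbb E\max_\theta F_\theta(G)\le\frac\pi2\mathbb E\max_\theta\langle\nabla F_\theta(G),G'\rangle$.

**(T6) Gaussian comparison.** Of two centered Gaussian processes, one whose increments all have smaller variance has the smaller expected supremum (Sudakov–Fernique). For an $n\times d$ standard Gaussian matrix $G$ and $\Theta\subseteq B$, we have $\mathbb E\sup_\Theta|G\theta|\le C(\sqrt n+\mathbb E\sup_\Theta\langle\theta,g\rangle)$ (Chevet).

**(T7) Urysohn's inequality.** If the support function of a convex body has average $w$ on the unit sphere, then the body has volume at most $w^d\,\mathrm{Vol}(B)$.

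**(T8) Anderson's inequality** (Anderson, 1955). For every $v\in\mathbb R^d$ and $s>0$, we have $\Pr[v+sg\in K]\le\Pr[sg\in K]$.

### 2.3 Bibliographic Notes and Discussion

Naor (2024) uses the body $A$ in the study of random partitions of normed spaces, and estimates such as those in Example 1 are familiar there. Bounding the loss of mass under Gaussian smoothing by perimeter, as at the start of Lemma 2.6, follows Ledoux (1994).

## 3 Surface Area and Privacy

**Theorem 3.1.** *There is a universal constant $C$ such that a $K$-accurate, $(\varepsilon,\delta)$-differentially private mechanism exists whenever*

$$n\ge C\left(\ell(K)^2+\frac{h(K)+\ln(1/\delta)}\varepsilon\right).$$

The mechanism has two stages. The first finds a point of $\mu+2K+O(\varepsilon)B$, and it accounts for the second term of the bound. The second stage removes the Euclidean remainder, and it accounts for the first term.

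### 3.1 Sampling from Slowly Growing Level Sets

We use a form of the exponential mechanism that may decline to answer, which it indicates by $\bot$.

**Proposition 3.2.** *Let $q(\mathbf x,y)\ge0$ be measurable, with sensitivity 1 in $\mathbf x$ for every $y\in\mathbb R^d$. Fix an integer $t\ge1$ and $V>0$. There is an $(\varepsilon,\delta)$-differentially private mechanism with the following property. Whenever $\mathrm{Vol}\{y:q(\mathbf x,y)<t\}\le V$, its output law is proportional to the measure having*

$$\text{density }e^{-\varepsilon q(\mathbf x,y)/2}\text{ on }\{y:q(\mathbf x,y)<t\}\quad\text{and mass }\frac{6V}\delta e^{-\varepsilon t/2}\text{ at }\bot.$$

*Proof.* Let $k=k(\mathbf x)$ be the largest integer in $[0,t]$ with $\mathrm{Vol}\{q(\mathbf x,\cdot)<k\}\le V$. Zero always qualifies. Let $\nu_{\mathbf x}$ be the measure in the statement with $k$ in place of $t$. Its total mass $Z_{\mathbf x}$ is positive and finite. The mechanism samples from $P_{\mathbf x}=\nu_{\mathbf x}/Z_{\mathbf x}$.

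Let $\mathbf x'$ be a neighbor, and put $k'=k(\mathbf x')$. The inclusion $\{q(\mathbf x',\cdot)<k-1\}\subseteq\{q(\mathbf x,\cdot)<k\}$ and symmetry give $|k-k'|\le1$.

If $q(\mathbf x,y)<k-2$, then $q(\mathbf x',y)<k'$, and the two densities at $y$ are within a factor $e^{\varepsilon/2}$. So are the two masses at $\bot$. The points with $k-2\le q(\mathbf x,y)<k$ have total mass at most

$$Ve^{-\varepsilon(k-2)/2}\le\beta\,\nu_{\mathbf x}(\bot),\qquad\text{where }\beta=\delta/2.$$

Therefore $\nu_{\mathbf x}(E)\le e^{\varepsilon/2}\nu_{\mathbf x'}(E)+\beta Z_{\mathbf x}$ for every event $E$. Exchanging the databases and taking $E$ to be the whole space gives $(1-\beta)Z_{\mathbf x'}\le e^{\varepsilon/2}Z_{\mathbf x}$. Combining the two inequalities,

$$(1-\beta)P_{\mathbf x}(E)\le e^\varepsilon P_{\mathbf x'}(E)+\beta.$$

Hence $P_{\mathbf x}(E)\le e^\varepsilon P_{\mathbf x'}(E)+\delta$. $\square$

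### 3.2 Calibrating Noise According to $h(K)$

Let $\psi(u)=\max\{-\frac12,\min\{\frac12,u\}\}$, and define

$$q(\mathbf x,y)=\max_{|\theta|\le1}\sum_{i=1}^n\psi\big(\langle\theta,y-x_i\rangle-\sigma(\theta)\big).\tag{3}$$

This score is continuous, is nonnegative (take $\theta=0$), and has sensitivity 1. Without the truncation $\psi$, it would equal $n\operatorname{dist}(y-\bar x,A)$, where $\bar x$ is the sample mean.

We will use the bound

$$\mathbb E\,\psi(\beta\gamma+b)\ge\tfrac16\min\{b,\tfrac12\}\qquad(0\le\beta\le1,\ b\ge0).\tag{4}$$

To verify it, note that the left side vanishes at $b=0$ and is nondecreasing. For $0<b<\frac12$, its derivative is at least $\Pr[-\frac12\le\gamma\le0]>\frac16$.

The following lemma, proved in Section 3.4, shows that truncation preserves the benefit of Lemma 2.6.

**Lemma 3.3.** *If the rows have law $\mathcal N(0,I)$, then for every $z\in A$,*

$$\mathbb E\,q(\mathbf x,z)\le\frac n{50}\,\mathbb E\operatorname{dist}\Big(z+\frac{100g}{\sqrt n},A\Big)+4\sqrt n.$$

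**Proposition 3.4** (First stage). *There are universal constants $\varepsilon_0,C_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $\varepsilon n\ge C_0(h+\ln(1/\delta))$. Some $(\varepsilon,\delta)$-differentially private mechanism, given rows from $\mathcal N(\mu,I)$, returns a point of $\mu+2K+C_0\varepsilon B$ with probability at least $0.95$, for every $\mu$.*

*Proof.* Apply Proposition 3.2 to the score (3), with

$$t=\lfloor n/4\rfloor,\qquad V=300e^{10h}\,\mathrm{Vol}(A).$$

The mechanism commutes with translations, so assume $\mu=0$. Write $q(y)=q(\mathbf x,y)$ and $\Lambda=1+\varepsilon^2n$. We take $C_0\ge480$, so that $\varepsilon n/240\ge2h$ and $t\ge n/5$.

*Step 1: points outside $A$ have large scores.* Fix $y$ with $s=\operatorname{dist}(y,A)>0$. The unit vector attaining (1) shows that $q(y)\ge\sum_i\psi(s+\gamma_i)$ for independent standard Gaussians $\gamma_i$.

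If $s\le10$, each term has mean at least $s/120$ by (4). Hoeffding's lemma gives

$$\mathbb E\,e^{-\varepsilon q(y)/2}\le\exp(\varepsilon^2n/32-\varepsilon ns/240).\tag{5}$$

If $s>10$ and $q(y)<t$, then more than $n/4$ terms are below $\frac12$. A union bound over the set of such terms gives

$$\Pr[q(y)<t]\le2^n\exp\big(-n(s-\tfrac12)^2/8\big)\le e^{-ns}.\tag{6}$$

Integrating (6) and using Lemma 2.5, we get $\mathbb E\,\mathrm{Vol}\{q<t\}\le(e^{10h}+2)\mathrm{Vol}(A)$. By Markov's inequality, with probability at least $0.99$,

$$\mathrm{Vol}\{q<t\}\le V.\tag{7}$$

Similarly, (5), (6) and Lemma 2.5 show that for any fixed $s_*>0$, with probability at least $0.99$,

$$\int_{\operatorname{dist}(y,A)>s_*,\ q(y)<t}e^{-\varepsilon q(y)/2}\,dy\le200\,e^{\Lambda-\varepsilon ns_*/480}\,\mathrm{Vol}(A).\tag{8}$$

*Step 2: many points inside $A$ have small scores.* Put $\tau=10^4/n$. Lemmas 2.6 and 3.3 give $\mathbb Eq(z)\le400h+8\sqrt n$ for every $z\in A_\tau$. With probability at least $0.99$, the average of $q$ over $A_\tau$ is at most 100 times this bound. In that case at least half of $A_\tau$ has score at most

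$$q_0=200(400h+8\sqrt n).$$

Since $h\le n/C_0$ and $n\ge C_0\ln2$, we have $q_0<t$ when $C_0$ is large. Also, each of $h^2/n$, $\varepsilon h$ and $\varepsilon\sqrt n$ is at most $\Lambda$. Therefore

$$\int_{q<t}e^{-\varepsilon q/2}\ge\tfrac18e^{-\tau h^2-\varepsilon q_0/2}\,\mathrm{Vol}(A)\ge e^{-C_1\Lambda}\,\mathrm{Vol}(A),\tag{9}$$

where $C_1$ does not depend on $C_0$ or $\varepsilon_0$.

*Step 3: the output.* Set $C_2=480(C_1+11)$ and $s_*=C_2\Lambda/(\varepsilon n)$. Suppose (7), (8) and (9) hold. The probability of an output farther than $s_*$ from $A$ is then at most $200e^{-10\Lambda}<0.01$. The probability of $\bot$ is at most

$$\frac{1800}\delta\exp\big(10h+C_1+C_1\varepsilon^2n-\varepsilon n/10\big).$$

This is below $0.01$ if $\varepsilon_0\le1/(20C_1)$ and $C_0$ is large.

Finally, if $C_0\ge C_2$, Lemma 2.4(3) gives

$$s_*=C_2\varepsilon+\frac{C_2}{\varepsilon n}\le C_0\varepsilon+\frac1h\le C_0\varepsilon+r.$$

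Thus $A+s_*B\subseteq2K+C_0\varepsilon B$. The five failure probabilities sum to at most $0.05$. $\square$

### 3.3 Removing the Euclidean Remainder

The remainder $C_0\varepsilon B$ can be much wider than $K$ in some directions. We halve its radius repeatedly. If every round incurred the full sampling error, these errors would add up to a logarithmic loss. We avoid this by measuring all rounds against the same sample mean, with a truncation level that rises from round to round.

The next lemma, proved in Section 3.4, bounds the effect of truncation.

**Lemma 3.5.** *Let $n\ge\ell^2$, $0<\rho\le2$ and $\lambda>0$. Put $\varphi(u)=u-\lambda\tanh(u/\lambda)$ and $\Theta=\{\theta:|\theta|\le1,\ \|\theta\|_*\le\rho\}$. Then*

$$\mathbb E\sup_{\theta\in\Theta,\ |m|\le18\rho}\Big|\frac1n\sum_{i=1}^n\varphi(\langle\theta,g_i\rangle+m)\Big|\le\frac{C\rho}\lambda.$$

**Proposition 3.6** (Second stage). *Let $0<s_0\le1$ and $n\ge C\ell^2\max\{1,s_0/\varepsilon\}$. There is a mechanism $\mathcal R(\mathbf x,y_0)$ that is $\varepsilon$-differentially private for each $y_0$ and has the following property for every $\mu$. With probability at least $0.98$ over rows from $\mathcal N(\mu,I)$, simultaneously for all $y_0\in\mu+2K+s_0B$,*

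$$\Pr_{\mathcal R}\big[\mathcal R(\mathbf x,y_0)\in\mu+18K\big]\ge0.99.$$

*Proof.* For $j\ge0$, and a large constant $C_3$, set

$$s_j=2^{-j}s_0,\quad\eta_j=2^{-j/8},\quad\rho_j=\frac{2s_j}{\eta_j},\quad\lambda_j=\frac{C_3}{\eta_j^2},\quad k_j=3+\sum_{i<j}\eta_i.$$

Then $\sum_j\eta_j<13$, $k_j\le16$ and $\rho_j\le2$. Let $\Theta_j=\{\theta:|\theta|\le1,\ \|\theta\|_*\le\rho_j\}$. By (T4), choose $\mathcal C_j\subseteq s_jB$ with

$$s_jB\subseteq\mathcal C_j+\eta_jK,\qquad\ln|\mathcal C_j|\le C(s_j\ell/\eta_j)^2.$$

*The mechanism.* Run rounds $j=0,1,\dots$ as long as $s_j>r$. In round $j$, give each $b\in\mathcal C_j$ the score

$$\widehat D_j(b)=\max_{\theta\in\Theta_j}\Big[\frac1n\sum_i\lambda_j\tanh\frac{\langle\theta,x_i-y_j-b\rangle}{\lambda_j}-k_{j+1}\|\theta\|_*\Big].$$

Its sensitivity is $2\lambda_j/n$. Select $b_j$ by (T1) with privacy parameter $\varepsilon\eta_j/13$, and put $y_{j+1}=y_j+b_j$. Output the last point $y_J$. By composition, the mechanism is $\varepsilon$-differentially private.

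*A good event for the sample.* Let $X_j$ be the supremum in Lemma 3.5 with parameters $\rho_j,\lambda_j$ and with $g_i=x_i-\mu$. Then $\mathbb EX_j\le Cs_j\eta_j/C_3$. Also $\mathbb E\|\bar x-\mu\|=\ell/\sqrt n\le0.01$. For $C_3$ large, Markov's inequality shows that with probability at least $0.98$,

$$\|\bar x-\mu\|\le1\quad\text{and}\quad X_j\le s_j/8\ \text{ for all }j.\tag{10}$$

This event does not involve $y_0$. Fix a sample satisfying it.

*The invariant.* We show by induction that, unless a call to (T1) fails,

$$\bar x-y_j\in k_jK+s_jB.\tag{11}$$

This holds for $j=0$. Assume it for $j$. For $b\in\mathcal C_j$ define

$$D_j(b)=\operatorname{dist}(\bar x-y_j-b,\ k_{j+1}K)=\max_{|\theta|\le1}\big[\langle\theta,\bar x-y_j-b\rangle-k_{j+1}\|\theta\|_*\big].$$

By the choice of $\mathcal C_j$, some $b$ has $D_j(b)=0$.

For every $b\in\mathcal C_j$ we have $\bar x-y_j-b\in k_jK+2s_jB$. The bracket is therefore at most $2s_j-\eta_j\|\theta\|_*$, which is negative outside $\Theta_j$. So the maximum may be restricted to $\Theta_j$. On that set,

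$$|\langle\theta,\mu-y_j-b\rangle|\le17\rho_j+2s_j\le18\rho_j.$$

It follows from (10) that $|D_j(b)-\widehat D_j(b)|\le s_j/8$ for all $b\in\mathcal C_j$.

Apply (T1) with failure probability $\eta_j/1300$. Since $s_j\ell>r\ell\ge\frac12$, we have $\ln(1300|\mathcal C_j|/\eta_j)\le C(s_j\ell/\eta_j)^2$. The selected score exceeds the minimum by at most

$$C\,\frac{\lambda_j}{n\varepsilon\eta_j}\cdot\frac{s_j^2\ell^2}{\eta_j^2}\le CC_3\,\frac{s_0\ell^2}{\varepsilon n}\,s_j\le\frac{s_j}4.$$

The first inequality uses $s_j/\eta_j^5\le s_0$, and the second uses the hypothesis on $n$. Thus $D_j(b_j)\le s_j/2$, which is (11) for $j+1$.

The failure probabilities sum to less than $0.01$. At the end $s_JB\subseteq K$, so $\|y_J-\bar x\|\le17$ and $\|y_J-\mu\|\le18$. $\square$

*Proof of Theorem 3.1.* Put $\varepsilon'=\varepsilon\min\{\frac12,\varepsilon_0,1/C_0\}$. Use the body $K/18$, for which $h$ and $\ell$ are 18 times larger. Run the first stage with parameters $(\varepsilon',\delta)$ to obtain $y_0$, replacing $\bot$ by $0$. Then run the second stage on the same database with parameter $\varepsilon'$ and $s_0=C_0\varepsilon'\le1$.

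The hypotheses of both propositions hold when the constant in the theorem is large enough. The composition is $(\varepsilon,\delta)$-differentially private, and its output lies in $\mu+K$ with probability at least $1-0.05-0.02-0.01$. $\square$

### 3.4 Proving the Two Truncation Lemmas

*Proof of Lemma 3.3.* Put $g_i=-x_i$ and $a(\theta)=\sigma(\theta)-\langle\theta,z\rangle$. The function $a$ is nonnegative and positively homogeneous, and

$$q(\mathbf x,z)=\max_{|\theta|\le1}\sum_i\psi(\langle\theta,g_i\rangle-a(\theta)).$$

Let $\mathcal I=\{(\theta,b):|\theta|\le1,\ a(\theta)/2\le b\le2\}$. We first show that

$$q(\mathbf x,z)\le\max_{(\theta,b)\in\mathcal I}\sum_i\psi(\langle\theta,g_i\rangle-b).\tag{12}$$

If $a(\theta)\le2$, use the pair $(\theta,a(\theta))$. Otherwise let $k=a(\theta)/2>1$ and $\theta'=\theta/k$, so that $(\theta',1)\in\mathcal I$. For every real $u$ we have $\psi(ku)\le\psi(u+1)$: the right side is $\frac12$ when $u\ge-\frac12$, and the left side is $-\frac12$ otherwise. Taking $u=\langle\theta',g_i\rangle-2$ proves (12).

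By (4) and the oddness of $\psi$, each term on the right of (12) has mean at most $-b/25$. Center the terms, and symmetrize using an independent copy of the sample and independent signs $\xi_i$. Splitting the offset equally between the two copies gives the first inequality below, and (T3) gives the second:

$$\begin{aligned}\mathbb Eq(\mathbf x,z)&\le2\,\mathbb E\max_{\mathcal I}\Big[\sum_i\xi_i\psi(\langle\theta,g_i\rangle-b)-\frac{nb}{50}\Big]\\&\le2\,\mathbb E\max_{\mathcal I}\Big[\sum_i\xi_i(\langle\theta,g_i\rangle-b)-\frac{nb}{50}\Big]\\&\le2\,\mathbb E\max_{|\theta|\le1}\Big[\sqrt n\,\langle\theta,g\rangle-\frac{n\,a(\theta)}{100}\Big]+4\,\mathbb E\Big|\sum_i\xi_i\Big|.\end{aligned}$$

By (1), the last maximum equals $\frac n{100}\operatorname{dist}(z+100g/\sqrt n,A)$. Finally, $\mathbb E|\sum_i\xi_i|\le\sqrt n$. $\square$

*Proof of Lemma 3.5.* The function $\varphi$ is odd, and $\varphi'(u)=\tanh^2(u/\lambda)$. Hence $|\varphi''|\le1/\lambda$ and $|\varphi'(u)|\le|u|/\lambda$.

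Let $G$ be the matrix with rows $g_i$. Put

$$w=\mathbb E\sup_\Theta\langle\theta,g\rangle,\qquad R=\sup_\Theta|G\theta|.$$

Then $w\le\rho\ell\le\rho\sqrt n$, and $\mathbb ER\le C\sqrt n$ by (T6).

Replacing $m$ by zero changes the average in the lemma by at most $(|m|/\lambda)(R/\sqrt n+|m|)$. The expected supremum of this change is at most $C\rho/\lambda$.

It remains to bound $\mathbb E\sup_\Theta F_\theta(G)$, where $F_\theta(G)=\sum_i\varphi(\langle\theta,g_i\rangle)$. No absolute value is needed, because $\Theta=-\Theta$ and $\varphi$ is odd. By continuity it suffices to consider finite subsets of $\Theta$.

Each $F_\theta$ has mean zero and gradient $\varphi'(G\theta)\theta^\top$, with $\varphi'$ applied coordinatewise. In Frobenius norm,

$$\begin{aligned}|\nabla F_\theta-\nabla F_{\theta'}|&\le|\varphi'(G\theta)|\,|\theta-\theta'|+|\varphi'(G\theta)-\varphi'(G\theta')|\\&\le\lambda^{-1}\big(R|\theta-\theta'|+|G(\theta-\theta')|\big).\end{aligned}$$

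Condition on $G$. The Gaussian process $\langle\nabla F_\theta(G),G'\rangle$ has increments no larger than those of

$$\frac{\sqrt2}\lambda\big(R\langle\theta,g\rangle+\langle G\theta,g'\rangle\big),$$

where $g\in\mathbb R^d$ and $g'\in\mathbb R^n$ are independent standard Gaussians. Moreover $\mathbb E\sup_\Theta\langle G\theta,g'\rangle=w\,\mathbb E|g'|\le w\sqrt n$. Now (T5) and (T6) give

$$\mathbb E\sup_\Theta F_\theta(G)\le\frac C\lambda(\mathbb ER+\sqrt n)\,w\le\frac{Cn\rho}\lambda.\qquad\square$$

### 3.5 Functions That Are Stable on Subsamples

The first stage works because many slightly displaced copies of a large set still overlap substantially. This can be used for arbitrary functions and arbitrary data.

Let $n$ be even, and let $f$ be a measurable function into $\mathbb R^d$, defined on databases of $n$ rows and of $n/2$ rows. A *half* is a set $u\subseteq[n]$ of size $n/2$, and $\mathbf x_u$ denotes the corresponding rows. Call $\mathbf x$ *$\Delta$-stable* if $|f(\mathbf x_u)-f(\mathbf x)|\le\Delta$ for every half $u$. Put

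$$\Gamma=1+\frac{\min\{d,\sqrt{dn}\}}{\varepsilon n}.$$

**Theorem 3.7.** *For every $f$ and $\Delta>0$, there is a mechanism that is $(\varepsilon,\delta)$-differentially private on all databases and has the following guarantee. On every $\Delta$-stable $\mathbf x$, it returns $y$ with $|y-f(\mathbf x)|\le101\Gamma\Delta$, except with probability at most $(6/\delta)e^{-\varepsilon n/8}$.*

*Proof.* Let $\rho=100\Gamma\Delta$ and $t=n/2$. Say that a set $w\subseteq[n]$ *accepts* $y$ if $|y-f(\mathbf x_u)|\le\rho$ for every half $u\subseteq w$. Let $q(\mathbf x,y)$ be the least $k<t$ such that some set of size $n-k$ accepts $y$. If there is none, put $q(\mathbf x,y)=t$.

This score has sensitivity 1. Indeed, suppose $\mathbf x'$ differs from $\mathbf x$ in row $i$. If $w$ accepts $y$ in $\mathbf x$, then $w\setminus\{i\}$ accepts $y$ in $\mathbf x'$.

Apply Proposition 3.2 with

$$V=(\rho+m)^d\,\mathrm{Vol}(B),\qquad m=\Delta\min\{1,4\sqrt{n/d}\}.$$

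Let $\mathbf x$ be $\Delta$-stable, and translate so that $f(\mathbf x)=0$. Write $a_u=f(\mathbf x_u)$. Then

$$\{q=0\}=\bigcap_u(a_u+\rho B),\qquad\{q<t\}\subseteq\bigcup_u(a_u+\rho B).$$

Put $H(\omega)=\max_u|\langle a_u,\omega\rangle|$. There are at most $2^n$ halves, so the Gaussian maximal inequality gives $\mathbb EH(g)\le2\Delta\sqrt n$. We also have $\mathbb E|g|\ge\sqrt d/2$, and $H\le\Delta$ on the unit sphere. Hence the spherical average of $H$ is at most $m$.

By (T7), applied to the convex hull of the union, $\mathrm{Vol}\{q<t\}\le V$.

For the intersection, let $\omega$ be a unit vector and let $0\le s\le\rho-\Delta^2/\rho-H(\omega)$. For every $u$,

$$|s\omega-a_u|^2\le(s+H(\omega))^2+\Delta^2\le\rho^2.$$

Polar integration and Jensen's inequality give $\mathrm{Vol}\{q=0\}\ge(\rho-\Delta^2/\rho-m)^d\,\mathrm{Vol}(B)$. Since $m/\rho+\Delta^2/\rho^2\le\frac12$,

$$\ln\frac V{\mathrm{Vol}\{q=0\}}\le\frac{3dm}\rho+\frac{2d\Delta^2}{\rho^2}\le\frac{\varepsilon n}8.$$

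The last step uses $dm\le4\Delta\Gamma\varepsilon n$ and $\Gamma^2\ge d/(\varepsilon n)$.

The probability of $\bot$ is therefore at most $(6/\delta)e^{\varepsilon n/8-\varepsilon n/4}$. Every other output has norm at most $\rho+\Delta$. $\square$

*Example 2 (Independent binary attributes).* Let the rows be independent draws from a product distribution on $\{0,1\}^d$ with mean $p$. Let $f$ be the average, and suppose $C\ln(1/\delta)/\varepsilon\le n\le d$.

For each half $u$, the coordinates of $f(\mathbf x_u)-p$ are independent and subgaussian with variance proxy $1/(2n)$. Hence $\mathbb E\exp(\frac n2|f(\mathbf x_u)-p|^2)\le2^{d/2}$. By a union bound, with probability $0.99$ all these averages are within $C\sqrt{d/n}$ of $p$. So is $f(\mathbf x)$, which is their mean.

Theorem 3.7 now estimates the $d$ marginals with root mean square error $O(\sqrt d/(\varepsilon n))$, with probability at least $0.9$. Thus the factor $\sqrt{\ln(1/\delta)}$ in the lower bound of Steinke and Ullman (2016) disappears for product data in this range. $\diamondsuit$

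### 3.6 Bibliographic Notes and Discussion

Proposition 3.2 is a variant of the restricted exponential mechanism of Brown et al. (2021), which builds on propose-test-release (Dwork and Lei, 2009). Liu et al. (2022) and Hopkins et al. (2023) also use conditions on volume ratios. Our contribution is the construction of scores whose relevant level sets have volume ratio $e^{O(\varepsilon n)}$ even when $d\gg n$.

The score (3) is a smoothed Tukey depth in which a translate of $-A$ replaces a point. Truncated directional averages go back to Catoni (2012). Lugosi and Mendelson (2019) use directional estimates for non-private estimation in general norms. Correcting errors in rounds with decreasing privacy budgets appears in Ghazi et al. (2021).

Stability on halves is a form of resilience (Steinhardt et al., 2018). Obtaining low sensitivity through monotonicity under deletion is used for real-valued functions by Fang, Dong and Yi (2022) and Linder et al. (2025).

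## 4 Limits on All Private Mechanisms

Each term of Theorem 3.1 is necessary.

**Theorem 4.1.** *Suppose $\delta\le\varepsilon^2/d$. Every $K$-accurate, $(\varepsilon,\delta)$-differentially private mechanism has*

$$n\ge\max\left\{\frac{\ell(K)^2}4,\ \frac{h(K)}{9\varepsilon},\ \frac{\ln(1/\delta)}{4\varepsilon}\right\}.$$

The error in Theorem 3.7 is also optimal.

**Proposition 4.2.** *Suppose $\delta\le\varepsilon^2/d$ and $n$ is even. For every $\Delta>0$ there is a function $f$ with the following property. If an $(\varepsilon,\delta)$-differentially private mechanism has error at most $\rho$ with probability at least $0.95$ on every $\Delta$-stable database, then $\rho\ge c\Gamma\Delta$.*

### 4.1 Proving the Lower Bounds

*Proof of Theorem 4.1.* Draw $\mu\sim\mathcal N(0,R^2I)$, where $R$ will tend to infinity. Put $x_i=\mu+g_i$ and $Y=\mathcal M(\mathbf x)$. Given $(\mathbf x,Y)$, the vector $\mu$ is Gaussian with covariance $(n+R^{-2})^{-1}I$. Therefore $Y-\mu$ has a smooth density $\kappa$, and accuracy gives $\int_K\kappa\ge0.9$.

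*The surface term.* Let $\phi$ be a smooth, compactly supported vector field with $|\phi|\le1$. The gradient in $\mu$ of the joint log-density of $(\mu,\mathbf x)$ is $\sum_ig_i-\mu/R^2$. Integrating by parts in $\mu$, with $(\mathbf x,Y)$ fixed, gives

$$\mathbb E\operatorname{div}\phi(Y-\mu)=\mathbb E\Big\langle\phi(Y-\mu),\sum_ig_i-\frac\mu{R^2}\Big\rangle\le\sum_i\mathbb ET_i+\frac{\sqrt d}R,\tag{13}$$

where $T_i=\langle\phi(Y-\mu),g_i\rangle$.

Let $Y'$ be the output when row $i$ is replaced by an independent draw from $\mathcal N(\mu,I)$. Put $T_i'=\langle\phi(Y'-\mu),g_i\rangle$. Given $(Y',\mu)$, this is a centered Gaussian of variance at most 1. Its positive and negative parts thus have a common mean $a\le1/\sqrt{2\pi}$.

Once $\mu$ and both databases are fixed, the positive and negative parts are functions of the output with values in $[0,|g_i|]$. Applying privacy to their level sets and averaging gives

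$$\mathbb E(T_i)_+\le e^\varepsilon a+\delta\sqrt d,\qquad\mathbb E(T_i)_-\ge e^{-\varepsilon}a-\delta\sqrt d.$$

Hence $\mathbb ET_i\le\varepsilon+2\delta\sqrt d\le3\varepsilon$.

The supremum over $\phi$ of the left side of (13) is $\int|\nabla\kappa|$. Lemma 2.4(4) now gives $h/3\le3\varepsilon n+\sqrt d/R$. Let $R\to\infty$.

*The sampling term.* Apply (T8) to the conditional law of $\mu$ and let $R\to\infty$. This gives $\Pr[\|g\|\le\sqrt n]\ge0.9$. By (2), $\Pr[|\gamma|\le r\sqrt n]\ge0.9$, so $r\sqrt n\ge1$. By (T2), the standard deviation of $\|g\|$ is at most $1/r\le\sqrt n$. A mean is within one standard deviation of a median, so $\ell\le2\sqrt n$.

*The term involving $\delta$.* Fix any database $\mathbf x^0$. For every fixed $\mu$, accuracy and group privacy give

$$0.9\le e^{\varepsilon n}\Pr[\mathcal M(\mathbf x^0)\in\mu+K]+\delta\,\frac{e^{\varepsilon n}-1}{e^\varepsilon-1}.$$

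The first term on the right tends to zero as $|\mu|\to\infty$. Since $\delta\le\varepsilon^2$,

$$e^{\varepsilon n}\ge1+0.9\,\varepsilon/\delta\ge1+0.9\,\delta^{-1/2}\ge\delta^{-1/4}.\qquad\square$$

*Proof of Proposition 4.2.* We give two functions. Rescaling a function rescales $\Delta$ and $\rho$ together, so in each case we may choose $\Delta$.

First let $f$ be the average of the rows, and let $\Delta=2(\sqrt{2d/n}+5)$. Draw the rows from $\mathcal N(\mu,I)$. By (T2), a given half has average farther than $\Delta/2$ from $\mu$ with probability at most $e^{-25n/4}$. By a union bound, with probability at least $0.99$ the database is $\Delta$-stable and $|f(\mathbf x)-\mu|\le\Delta/2$.

The mechanism is therefore $(\rho+\Delta)B$-accurate. Lemma 2.4(2) and Theorem 4.1 give $\rho+\Delta\ge d/(9\varepsilon n)$. It follows that $\rho/\Delta\ge c(\Gamma-1)-1$, which proves the claim when $\Gamma$ exceeds a large constant.

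For the remaining case, let the rows be bits. Put $f(\mathbf x)=\Delta x_1e_1$ on full databases and $f=0$ on halves. Every database is $\Delta$-stable. If $\rho<\Delta/2$, the output determines $x_1$ with probability $0.95$. Privacy would then give $0.95\le0.05e^\varepsilon+\delta$, which is false. Hence $\rho\ge\Delta/2$. $\square$

### 4.2 Bibliographic Notes and Discussion

Comparing a row's correlation with the output before and after that row is replaced is the fingerprinting method (Bun et al., 2014; Dwork et al., 2015). Kamath et al. (2019) applied it to Gaussian means, and Cai, Wang and Zhang (2023) developed its formulation through integration by parts. Here we optimize over all bounded vector fields $\phi$. This bounds the total variation of the error density, and the coarea formula converts that bound into one on $h(K)$. Theorem 3.1 shows that, for Gaussian means, the resulting lower bound loses only a constant factor in every norm.
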